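# Probability Density Estimation without Tailoring

Claude

*Autonomous unpublished manuscript*

**Abstract**

We ask which classes of densities can be learned accurately for tasks that the learner is never shown. Every log-linear model with $k$ factors can, from a sample whose size depends neither on the number of parameters nor on their values. Maximum likelihood may fail at any prescribed large sample size, but we prove that it fails at only boundedly many scales. A Bayesian network admits such a guarantee if and only if it has no pair of non-adjacent parents.

## 1 Introduction

A density is often learned before anyone knows what it will be asked. Accuracy in $L_1$ covers all questions at once, but typically costs a sample as large as the number of parameters. Shawe-Taylor and Dolia [12] proposed a cheaper goal, accuracy on average over a *touchstone class* of tasks. They reach it by *tailoring*: a few tasks are drawn from the class, and the learner selects a member of its model that fits them.

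This paper asks whether the tasks need to be seen at all. The empirical distribution answers every fixed bounded question well, but it does not usually belong to the model. Can a member of the model do the same?

For the kernel class of [12] the answer is in general no. The long-term aim of that paper, however, is inference in probabilistic models, and for undirected models the answer turns out to be yes. Let $p$ lie in any log-linear model with $k$ factors on a finite space, and let $\hat p_m$ be the maximum likelihood estimate from $m$ points. Our main result implies that
$$\sum_{m=1}^\infty\frac1m\,\sup_{0\le f\le1}\mathbb E\big(\mathbb E_{\hat p_m}[f]-\mathbb E_p[f]\big)^2=O(k^{10}).\tag{1}$$
The implied constant is absolute. The factors may be arbitrarily large tables with arbitrary entries, including zeros. It follows that maximum likelihood on a subsample of random size, taken from $M$ points, has expected squared error $O(k^{10}/\ln M)$ on every touchstone class.

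The averaging over sample sizes is needed. For every non-chordal graph and every large $m$, there is a distribution on which $\hat p_m$ has constant bias, and $1/\ln M$ is the exact rate for a subsample of random size. The restriction to undirected models is also needed. In a Bayesian network, one pair of non-adjacent parents defeats every learner that does not see the tasks.

We close this section by relating these results to earlier work.

Tailoring was developed further by Song et al. [13], again with the tasks known to the learner. Our criterion, with the supremum over $f$ outside the expectation, is a form of the plug-in property of Bickel and Ritov [1]. They ask whether that property is compatible with a minimax rate, whereas we ask whether it is compatible with membership of the model.

Haberman [6] gave conditions for asymptotic normality of functionals of the maximum likelihood estimate in large sparse tables. With two factors the estimate is a Sinkhorn coupling. Rigollet and Stromme [11] prove that this coupling estimates each bounded test function at the parametric rate, even from unpaired data, with a constant exponential in the range of the log-kernel. Harchaoui, Liu and Pal [7] give asymptotics, for a fixed kernel, of the related estimator that averages over matchings. We use ordinary joint observations and obtain a slower rate, but make no assumption on the kernel or the distribution and allow any number of factors. We know of no earlier bound that is uniform in this sense for a non-decomposable model.

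Our proof compares maximum likelihood with the minimum variance unbiased estimator. Mano [9], building on [5, 8], shows that for graphical models the two coincide exactly in the decomposable case. We show that they nearly coincide at most scales in every model. The comparison is in the spirit of the entropy bounds for matchings of Cuckler and Kahn [3]. Our main tool is a pointwise, approximate version of the Dilworth truncation and principal sequence of partitions of a submodular function [10], which Chan et al. [2] applied to Shannon entropy. A random sample size is also used in [4], for the different problem of queries chosen from the data.

## 2 Learning model

Throughout, $\mathcal X$ is finite and $X,X^1,X^2,\dots$ are independent draws from an unknown density $p$ in a class $\mathcal P$. We write $q(f)=\mathbb E_q[f]$. A touchstone class [12] is a set $\mathcal F$ of functions, here with values in $[0,1]$, together with a distribution $P_{\mathcal F}$. Under the squared loss the error of an estimate is
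$$\mathrm{err}(\hat p)=\mathbb E_{f\sim P_{\mathcal F}}\big(\hat p(f)-p(f)\big)^2.$$

**Definition 1** *An* untailored learner *maps a sample, possibly at random, to a density $\hat p\in\mathcal P$. Its* risk *is*
$$\sup_{p\in\mathcal P}\ \sup_{f:\mathcal X\to[0,1]}\mathbb E\big(\hat p(f)-p(f)\big)^2.$$

Exchanging expectations shows that the risk is the worst value of $\mathbb E\,\mathrm{err}(\hat p)$ over all targets and all touchstone classes.

**Example 2** *With the kernel $\kappa(x,z)=1[x=z]$, the densities in the class $\mathcal P(B)$ of [12] are those with $\|q\|_2\le B$. Let $p$ be uniform on a random set of size $s=B^{-2}$ in a space of size $4s$, and let $f$ indicate this set. An estimate puts mass at most $B\sqrt m$ on the observed points, and each other point lies in the set with conditional probability at most $1/4$. So for $m\le s/16$ we have $\mathbb E\hat p(f)\le1/2$, and every untailored learner has risk at least $1/4$.*

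**Definition 3** *Fix a positive function $\mu$ on $\mathcal X$ and* features *$g_i:\mathcal X\to V_i$ for $i\in[k]$. The* $k$-factor model *they define is the closure of the set of densities*
$$q(x)\propto\mu(x)\prod_{i=1}^k\psi_i(g_i(x)),\qquad\psi_i:V_i\to(0,\infty).$$

We take $k\ge2$, since a constant feature can always be added. We abbreviate $x_i=g_i(x)$, $x_S=(x_i)_{i\in S}$ and $p_S(z)=P(X_S=z)$.

**Example 4** *For an undirected graph $G$ with a finite alphabet at each vertex, take $\mu=1$ and let the features be the configurations on the maximal cliques. This gives the graphical model $\mathcal P(G)$. Other families of subsets give all the hierarchical models for contingency tables.*

**Example 5** *If $\mathcal X\subseteq V_1\times\dots\times V_k$, the features are the coordinates and $\mu=e^{-c}$, then the model consists of the entropic optimal transport plans for the cost $c$.*

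**Definition 6** *Let $n_{m,i}(v)$ be the number of $j\le m$ with $X^j_i=v$, and let $N_m$ be the collection of these counts. We write $\hat p_m$ for the maximum likelihood estimate in the model, and define*
$$\bar p_m(x)=P(X^1=x\mid N_m).$$

The estimate $\hat p_m$ exists and is the unique member of the model whose feature marginals are $n_{m,i}/m$ [8, Theorem 4.8]. The counts $N_m$ are sufficient, so $\bar p_m$ can also be computed without knowing $p$. Since $\bar p_m(f)$ is the conditional expectation of the sample mean of $f$,
$$\mathbb E\bar p_m(f)=p(f),\qquad\mathbb E\big(\bar p_m(f)-p(f)\big)^2\le\frac1{4m}.\tag{2}$$
Thus $\bar p_m$ has the accuracy we want, but it need not belong to the model.

## 3 Analysis Framework

Our main result says that the two estimates are rarely far apart. Let $D_m=\mathbb E\,\mathrm{KL}(\bar p_m\|\hat p_m)$.

**Theorem 7** *There is an absolute constant $C$ such that, for every $k$-factor model and every $p$ in it,*
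$$\sum_{m=1}^\infty\frac{D_m}m\le Ck^{10}.$$

The analysis has two parts, one concerning entropy and the other likelihood. Put
$$L_m=\mathbb E\,\frac1m\sum_{j=1}^m\ln\frac{\hat p_m(X^j)}{p(X^j)}.$$
Both estimates are functions of $N_m$, so
$$D_m=\mathbb E\ln\frac{\bar p_m(X^1)}{\hat p_m(X^1)}=I(X^1;N_m)-L_m.$$
Moreover $H(N_m\mid X^1)=H(N_{m-1})$, so the mutual informations telescope:
$$\sum_{j\le m}D_j=H(N_m)-\sum_{j\le m}L_j.\tag{3}$$
We compare both terms on the right with the cost of cutting each observation into blocks of features.

**Definition 8** *A* rule *$\pi$ assigns a partition $\pi(x)$ of $[k]$ to each $x$ in the support of $p$. For a rule put*
$$\nu_S(z)=P\big(S\in\pi(X),\,X_S=z\big),\qquad\Lambda_\pi(s)=\mathbb E\sum_{S\in\pi(X)}\big(-\ln\nu_S(X_S)-s\big),$$
*and let $\Lambda(s)=\min_\pi\Lambda_\pi(s)$.*

The function $\Lambda$ is concave and piecewise linear, with slopes in $[-k,-1]$. Repeated feature values will contribute a term $c_m=\mathbb E\sum_i\ln n_{m,i}(X_i^m)$ to both comparisons.

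**Lemma 9** $H(N_m)\le m\Lambda(\ln m-1)+\sum_{j\le m}c_j$.

**Proof:** Fix a rule, and let $K_S(z)$ count the $j\le m$ with $S\in\pi(X^j)$ and $X^j_S=z$. These counts determine $N_m$. Their entropy is at most their cross-entropy against independent Poisson variables with means $m\nu_S(z)$. Hence
$$H(N_m)\le\sum_{S,z}\mathbb E\big[m\nu_S(z)-K_S(z)\ln(m\nu_S(z))+\ln K_S(z)!\big]=m\Lambda_\pi(\ln m-1)+\mathbb E\sum_{S,z}\ln K_S(z)!.$$
The counts $K_S(z)$ with $\min S=i$ and $z_i=v$ add up to at most $n_{m,i}(v)$. The last term is therefore at most $\mathbb E\sum_{i,v}\ln n_{m,i}(v)!=\sum_{j\le m}c_j$. □

The matching bound on the likelihood is proved in the next section.

**Lemma 10** *There are numbers $\eta_m\ge0$ with $\sum_m\eta_m/m=O(k^{10})$ such that $L_m\ge\Lambda(\ln m)+c_m-\eta_m$.*

**Proof of Theorem 7:** By (3) and the two lemmas,
$$\frac1m\sum_{j\le m}D_j\le\frac1m\sum_{j\le m}\eta_j+\Delta_m(\Lambda),\qquad\text{where }\Delta_m(\Lambda)=\Lambda(\ln m-1)-\frac1m\sum_{j\le m}\Lambda(\ln j).$$
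Divide by $m+1$ and sum over $m$. Since $\sum_{m\ge j}1/(m(m+1))=1/j$, it suffices to show that $\sum_m\Delta_m(\Lambda)/(m+1)\le3k$.

On $[-1,\infty)$ the function $\Lambda$ is a constant plus a nonnegative combination, of total weight at most $k$, of functions $\varphi(s)=-(s-s_0)_+$. For such a function, $\Delta_m(\varphi)=0$ when $m\le e^{s_0}$. Otherwise
$$\Delta_m(\varphi)\le\frac{\ln m!}m-\ln m+1+\frac1m\sum_{j\ge1}(s_0-\ln j)_+\le\frac{1+\ln m+e^{s_0}}m,$$
using $m!\le em(m/e)^m$ and $\int_0^{e^{s_0}}(s_0-\ln r)\,dr=e^{s_0}$. It follows that $\sum_m\Delta_m(\varphi)/(m+1)\le2+1$, and linearity of $\Delta_m$ completes the proof. □

**Corollary 11** *The bound (1) holds. Given $M\ge2$ points, the learner that returns $\hat p_J$ has risk $O(k^{10}/\ln M)$ in each of the following cases:*

*(i) $J=j$ is drawn from $[M]$ with probability proportional to $1/j$;*

*(ii) $J$ minimises $\mathrm{KL}(\bar p_j\|\hat p_j)$ over $\sqrt M\le j\le M$.*

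**Proof:** Pinsker's inequality gives
$$\big(\hat p_j(f)-p(f)\big)^2\le2\big(\bar p_j(f)-p(f)\big)^2+\mathrm{KL}(\bar p_j\|\hat p_j).$$
With (2) and Theorem 7 this proves (1), and hence (i).

For (ii), the expected minimum divergence is at most $\min_jD_j=O(k^{10}/\ln M)$. Also $\bar p_j(f)=\mathbb E[f(X^1)\mid N_j,X^{j+1},X^{j+2},\dots]$ is a reverse martingale. Doob's inequality and (2) give $\mathbb E\sup_{j\ge\sqrt M}(\bar p_j(f)-p(f))^2\le1/\sqrt M$. □

Three features of the result deserve comment.

- For any $p$, at most $O(k^{10}/\epsilon)$ of the ranges $[2^l,2^{l+1})$ are bad, in the sense that the supremum in (1) exceeds $\epsilon$ on average over the range. Which ranges are bad depends on $p$.
- Learner (i) needs one ordinary maximum likelihood fit. Learner (ii) needs $\bar p_j$, which may be costly to compute, but it is deterministic and observes the divergence term in its own error bound.
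- Neither learner need be accurate in $L_1$. On large alphabets $\hat p_J$ may be nearly singular with respect to $p$.

## 4 Maximum Likelihood Density Estimation

We prove Lemma 10 by constructing a member of the model with high likelihood. It is only a competitor to $\hat p_m$, so the construction may use $p$. The idea is that, at sample size $m$, the features of an observation fall into blocks. Features within a block are too strongly dependent to be separated, while different blocks can be recombined across observations.

Fix $x$ in the support of $p$. Let $h(S)=-\ln p_S(x_S)$, with $h(\emptyset)=0$, and let $h_t(S)=h(S)-t$ for nonempty $S$. The failure of $h$ to be submodular is measured by
$$\sigma=\sigma(x)=\max_{A,B\subseteq[k]}\big[h(A\cup B)+h(A\cap B)-h(A)-h(B)\big]\ge0.$$
For fixed $A$ and $B$, the exponential of the bracket has expectation at most $\sum p_Ap_B/p_{A\cap B}=1$. Hence
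$$\mathbb Ee^{\sigma(X)}\le4^k.\tag{4}$$
If $T_1,\dots,T_r$ are disjoint and each meets $W$, then adding them to $W$ one at a time gives
$$h_t\Big(W\cup\bigcup_lT_l\Big)\le h_t(W)+\sum_l\big[h_t(T_l)-h_t(T_l\cap W)\big]+r\sigma.\tag{5}$$

**Definition 12** *A nonempty set $W$ is* $t$-bound *if $h_t(W)<\sum_{T\in\rho}h_t(T)$ for every partition $\rho$ of $W$ into at least two parts. A set $U$ is* $t$-connected *if its $t$-bound subsets form a connected hypergraph on $U$. The* blocks *of $x$ are the components of the hypergraph of all $t$-bound sets, and $\pi_t(x)$ is the partition that they form.*

A set is $t$-bound exactly when $t$ is below a threshold. Likewise, $U$ is $t$-connected exactly when $t<\tau(x_U)$, for a threshold that depends only on $x_U$ and is infinite for singletons. As $t$ increases, $\pi_t(x)$ is refined from one block to $k$ blocks, so it changes at most $k-1$ times. Let $d=d_t(x)$ be the distance from $t$ to the nearest change.

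**Lemma 13** *If $s\le\tau(x_U)$, then $h_s(U)\le\sum_{T\in\rho}h_s(T)+2|U|\sigma$ for every partition $\rho$ of $U$.*

**Proof:** By continuity we may assume $s<\tau(x_U)$. While $\rho$ has more than one part, some $s$-bound $W\subseteq U$ meets $r\ge2$ of its parts. By (5), merging these parts increases the sum by at most $r\sigma\le2(r-1)\sigma$, and it reduces the number of parts by $r-1$. Repeat until only $U$ remains. □

For a vector $a$ we write $a(T)=\sum_{i\in T}a_i$.

**Lemma 14** *For every $x$ and $t$ there is $a\in\mathbb R^k$ such that $a(S)=h_t(S)$ for each block $S$, and*
$$a(T)\le h_t(T)-d/k+6k\sigma$$
*for every other nonempty set $T$.*

**Proof:** Fix a block $S$ and let $s=t+d$, so that $s\le\tau(x_S)$. Choose $\alpha\in\mathbb R^S$ to maximise $\alpha(S)$ subject to
$$e(T):=h_s(T)-\alpha(T)\ge0\quad\text{for all nonempty }T\subseteq S.$$
By maximality, each $i\in S$ lies in a set $T_i$ with $e(T_i)=0$. For intersecting sets we have $e(A\cup B)\le e(A)+e(B)+\sigma$. So the components of the family $\{T_i\}$ partition $S$ into sets whose values of $e$ add up to at most $|S|\sigma$. Lemma 13 now gives $e(S)\le3|S|\sigma$.

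For $i\in S$ put $a_i=\alpha_i+(d+e(S))/|S|$. Then $a(S)=h_t(S)$, and each nonempty proper subset $T$ of $S$ satisfies
$$a(T)\le h_t(T)-d+\Big(1-\frac1{|S|}\Big)(d+e(S))\le h_t(T)-\frac dk+3|S|\sigma.\tag{6}$$

It remains to consider a set $T$ that meets $r\ge2$ blocks $S_1,\dots,S_r$. Let $U$ be their union, and now let $s$ be any value with $\pi_s(x)=\pi_t(x)$. Among the partitions of $U$ that minimise the sum of $h_s$ over their parts, take one with the most parts. Each of its parts is $s$-bound, and so lies in a block. Applying Lemma 13 to each block gives $\sum_lh_s(S_l)\le h_s(U)+2k\sigma$. Letting $s$ decrease to $t-d$, or taking $s=t$ if $d=0$, we obtain
$$\sum_lh_t(S_l)\le h_t(U)-d+2k\sigma.$$
Together with (5) for $W=T$, this gives $\sum_lh_t(S_l\cap T)\le h_t(T)-d+3k\sigma$. Finally, $a(S_l\cap T)\le h_t(S_l\cap T)+3|S_l|\sigma$, by (6) or by equality on $S_l$. Summing over $l$ proves the claim. □

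Write $\nu^t_S$ for the quantities of Definition 8 under the rule $\pi_t$. The next lemma compares them with $p_S$ for all $t$ at once. Let
$$\iota(x)=\sup_t\max_{S\in\pi_t(x)}\ln\frac{p_S(x_S)}{\nu_S^t(x_S)}\ge0.$$

**Lemma 15** $P(\iota(X)>r)\le2^ke^{-r}$.

**Proof:** Let $\beta_S(x)$ be the supremum of those $t$ for which some $t$-bound set meets both $S$ and its complement, with $\beta_{[k]}=-\infty$. Then $S\in\pi_t(x)$ exactly when $\beta_S(x)\le t<\tau(x_S)$. The second condition depends only on $x_S$. So whenever $S\in\pi_t(x)$,
$$\nu^t_S(x_S)/p_S(x_S)=F(t)\ge F(\beta_S(x)),$$
where $F$ is the distribution function of $\beta_S(X)$ given $X_S=x_S$. Conditionally on $X_S$, the probability that $F(\beta_S(X))\le e^{-r}$ is at most $e^{-r}$. Take a union bound over $S$. □

**Proof of Lemma 10:** Suppose we are given positive weights $\xi_i(j)$, for $i\in[k]$ and $j\in[m]$, which may depend on the sample. Put $\psi_i(v)=\sum_{j:X_i^j=v}\xi_i(j)$. The density $p\prod_i\psi_i/Z$ belongs to the model, since the model is closed. Its normaliser is
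$$Z=\sum_{\mathbf j\in[m]^k}p_{[k]}(y(\mathbf j))\prod_i\xi_i(j_i),\qquad y(\mathbf j)=(X_1^{j_1},\dots,X_k^{j_k}).\tag{7}$$
By the inequality of the arithmetic and geometric means, $\ln\psi_i(v)$ is at least $\ln n_{m,i}(v)$ plus the average of the corresponding $\ln\xi_i(j)$. Using $\ln Z\le Z-1$, we obtain
$$L_m\ge c_m+\mathbb E\,\frac1m\sum_{i,j}\ln\xi_i(j)-(\mathbb EZ-1).\tag{8}$$

*Choice of weights.* Set
$$u=10k^2\ln k,\qquad t=\ln m+u,\qquad w=k(6\sigma+\iota+u),\qquad\gamma=\Big(w-\frac d{2k}\Big)_+,$$
and write $\nu_S=\nu_S^t$. With $a$ from Lemma 14, define for $i\in S\in\pi_t(x)$
$$b_i(x)=a_i+\frac1{|S|}\Big(u+\ln\frac{p_S(x_S)}{\nu_S(x_S)}\Big)-\gamma.$$
For a block $S$, and for any other nonempty set $T$, we then have
$$b(S)=-\ln(m\nu_S(x_S))-|S|\gamma,\qquad b(T)\le-\ln(mp_T(x_T))-u-\frac d{2k}.\tag{9}$$
Consequently, for every nonempty $T$ and every $z$ with $p_T(z)>0$,
$$m\,\mathbb E\big[e^{b(T)};\,X_T=z,\ T\in\pi_t(X)\big]\le1,\tag{10}$$
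$$m\,\mathbb E\big[e^{b(T)};\,X_T=z,\ T\notin\pi_t(X)\big]\le e^{-u}\,\mathbb E\big[e^{-d/(2k)}\mid X_T=z\big]\le1.\tag{11}$$
We begin with $\xi_i(j)=e^{b_i(X^j)}$. By (9), the middle term of (8) is then $\Lambda_{\pi_t}(\ln m)-k\mathbb E\gamma$.

*The terms of $Z$.* The *pattern* of a tuple $\mathbf j$ is the partition $\rho$ of $[k]$ into sets of equal indices. There are at most $k^k$ patterns, and at most $m^{|\rho|}$ tuples have pattern $\rho$. Different parts of a pattern take their values from independent observations. We divide the nonzero terms of (7) into three kinds.

A tuple is *broken* if some part of its pattern is not a block of the observation that supplies it. Apply (11) to that part, and the sum of (10) and (11) to the other parts. Summing over $y$ with weights $p_{[k]}(y)$ shows that the broken tuples have expected total weight at most
$$k^{k+1}2^ke^{-u}\,\mathbb Ee^{-d/(2k)}\le\mathbb Ee^{-d/(2k)}.$$

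If a tuple is not broken, each part $T$ of its pattern is $t$-connected for $y=y(\mathbf j)$, because this property depends only on $y_T$. The pattern therefore refines $\pi_t(y)$. We call the tuple *faithful* if the two partitions are equal. By (10), the faithful tuples have expected total weight at most $\sum_yp_{[k]}(y)=1$.

The remaining tuples are *accidental*. For each of them, let $S$ be the first block of $\pi_t(y)$, in a fixed ordering of sets, that is a union of two or more parts of the pattern. Group these tuples by the pair $G=(S,\mathbf j_S)$, and let $W_G$ be the total weight of a group.

*Damping the accidental tuples.* For each group, divide $\xi_i(j_i)$ by $1+mW_G$, where $i=\min S$ and $W_G$ is computed with the original weights. No term of (7) increases, and the weight of the group falls to at most
$$\frac{W_G}{1+mW_G}\le\frac1m\ln(1+mW_G).$$
The quantity $\frac1m\sum_{i,j}\ln\xi_i(j)$ falls by $A=\frac1m\sum_G\ln(1+mW_G)$. Applying (8) to the new weights proves the inequality of the lemma with
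$$\eta_m=k\,\mathbb E\gamma+\mathbb Ee^{-d/(2k)}+2\,\mathbb EA.\tag{12}$$

To bound $\mathbb EA$, fix $S$ and a tuple $\mathbf j_S$ whose pattern $\rho$ has at least two parts. Condition on the observations that it uses, and let $z$ be the value it assembles. We have $W_G=0$ unless $p_S(z)>0$, $\tau(z)>t$, and each $T\in\rho$ is a block of its observation. A given such $z$ arises in this way with probability $\prod_{T\in\rho}\nu_T(z_T)$. The coordinates outside $S$ use other observations, so by (9) and (10) the conditional expectation of $mW_G$ is at most $k^k/\theta$, where
$$\theta=\theta_\rho(z)=\frac{\prod_{T\in\rho}m\nu_T(z_T)}{m\,p_S(z)}.$$
Jensen's inequality now gives
$$\mathbb EA\le\sum_{S,\rho}\ \sum_{z:\,\tau(z)>t,\ \theta>0}p_S(z)\,\theta\ln(1+k^k/\theta).$$

Take any $x$ in the support with $x_S=z$. Since $\nu_T\le p_T$, Lemma 13 at $s=\tau(z)$ gives
$$\ln\theta\le2k\sigma(x)-(|\rho|-1)(\tau(z)-\ln m)\le2k\sigma(x)-u-(\tau(z)-t).$$
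Also $\ln(1+r)\le\min(r,\sqrt r)$ implies $\theta\ln(1+k^k/\theta)\le k^k\theta^{1/(2k)}$. As $e^{-u/(2k)}=k^{-5k}$, we conclude that
$$\mathbb EA\le k^{-3k}\sum_{|S|\ge2}\mathbb E\big[e^{\sigma(X)}e^{-|\tau(X_S)-t|/(2k)}\big].\tag{13}$$

*Summing over $m$.* For any interval $I$, the sum of $1/m$ over those $m$ with $\ln m\in I$ is at most $|I|+1$. It follows that $\sum_mm^{-1}e^{-|\ln m-s|/(2k)}\le10k$ for every $s$. We apply these two facts to the three terms of (12), each divided by $m$.

By (4) and (13), the third terms add up to at most $20k\cdot8^kk^{-3k}\le20k$. Each $x$ has fewer than $k$ change points, so the second terms add up to at most $10k^2$.

For the first terms, note that $w(x)$ does not depend on $m$. We have $\gamma\le w$, and $\gamma$ vanishes unless $t$ is within $2kw$ of a change point. The total is therefore at most $k^2\,\mathbb E[w(4kw+1)]$. By (4) and Lemma 15, $\mathbb Ew^2=O(k^6\ln^2k)$. Hence $\sum_m\eta_m/m=O(k^9\ln^2k)=O(k^{10})$. □

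## 5 Negative Results

We first ask when maximum likelihood can be used on the whole sample. If $G$ is chordal then $\hat p_m=\bar p_m$ [9, Theorem 2.9], so by (2) the risk is at most $1/(4m)$. For every other graph, the worst-case risk does not tend to zero.

**Theorem 16** *There are absolute constants $c>0$ and $n_0$ with the following property. If $G$ is not chordal and $n\ge n_0$, then there are alphabets, a density $p\in\mathcal P(G)$ and an indicator $f$ such that*
$$|\mathbb E\hat p_m(f)-p(f)|\ge c\qquad\text{for all }n\le m\le2n.$$

**Proof:** Take a chordless cycle of variables $v_1,\dots,v_r$ with $r\ge4$, and give all other vertices one-letter alphabets. Imposing $v_3=\dots=v_r$ embeds in $\mathcal P(G)$ the *triangle model*, whose features are the three pairs from $v_1,v_2,v_3$. Maximum likelihood estimates are characterised by their marginals, so the embedding preserves them. It is therefore enough to treat the triangle model.

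Start with binary variables and five observations, lying in the four cells of even parity with counts $2,1,1,1$. The only other table with the same pairwise margins has counts $1,0,0,0$ in those cells and one observation in each odd cell. The two tables arise from 60 and 120 equally likely sequences. Hence $5\bar p_5$ equals $\frac43,\frac13,\frac13,\frac13$ on the even cells and $\frac23$ on each odd cell. Every member of the model has equal products over the even and the odd cells, whereas here the products are $4/81$ and $16/81$. So $\hat p_5(f_0)\ne\bar p_5(f_0)$ on this sample, for some cell indicator $f_0$.

Up to a common normaliser, the probabilities of the different values of $N_5$ are distinct monomials in the entries of the $\psi_i$. They are thus linearly independent. Since $\bar p_5$ is unbiased, there is a target $p_0$ for which the biases $\delta_j=\mathbb E\hat p_j(f_0)-p_0(f_0)$ satisfy $\delta_5\ne0$.

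Now use the alphabets $\{0,1\}\times[K]$. Let $p$ give the three variables a common uniform label in $[K]$ and, independently, bits drawn from $p_0$. Let $f$ be $f_0$ applied to the bits. The mixture of the estimates computed within each label, weighted by the label frequencies, lies in the model and has the observed marginals. It therefore equals $\hat p_m$, and
$$\mathbb E\hat p_m(f)-p(f)=\mathbb E\,\delta_{1+\mathrm{Bin}(m-1,1/K)}.$$
The function $\Phi(\lambda)=\mathbb E\,\delta_{1+\mathrm{Poi}(\lambda)}$ is entire and not identically zero. So it is bounded away from zero on some interval $[\lambda_0/2,2\lambda_0]$ with $\lambda_0>0$. Take $K=\lceil n/\lambda_0\rceil$. For large $n$ and $n\le m\le2n$, the value $\lambda=(m-1)/K$ lies in this interval, and by Poisson approximation the bias is within $2m/K^2$ of $\Phi(\lambda)$. □

It follows that the rate in Corollary 11(i) is exact for every non-chordal graph. Let $J\le M$ be any random size whose law is chosen without reference to the data or the alphabets. Cover $[M]$ by the range $[1,n_0)$ and $O(\ln M)$ ranges $[n,2n]$. One of these has probability $\Omega(1/\ln M)$. On that range a single pair $p,f$ has constant mean squared error, by Theorem 16 or, for the first range, by considering one fair bit. The worst-case risk is thus $\Omega(1/\ln M)$.

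The dependence on $k$ in (1) cannot be removed either. For a product of $k/4$ four-cycles, each tuned to a different range, the sum is $\Omega(k)$.

We turn to directed models. For a directed acyclic graph $D$, let $\mathcal B(D)$ consist of all densities that factorise into conditional distributions of each vertex given its parents.

**Theorem 17** *If every two parents of a common child in $D$ are adjacent, then maximum likelihood over $\mathcal B(D)$ has risk at most $1/(4m)$ for all alphabets. Otherwise, for every $m$ there are alphabets on which every untailored learner for $\mathcal B(D)$ has risk at least $1/64$.*

**Proof:** In the first case the skeleton $G$ of $D$ is chordal and $\mathcal B(D)=\mathcal P(G)$ [8, Chapter 3], so the remark at the start of this section applies.

Otherwise take $v_1\to v_3\leftarrow v_2$ with $v_1$ and $v_2$ non-adjacent, and give all other vertices one-letter alphabets. Every member of the model then makes $v_1$ and $v_2$ independent. Let $v_1$ be a fair bit, let $v_2$ be uniform on $[2m^2]$, and let $v_3=\phi(v_1,v_2)$ for a uniformly random binary function $\phi$. Put
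$$f_1=1[v_1=1],\qquad f_2=1[v_3\ne\phi(v_1,v_2)],$$
so that $p(f_1)=1/2$ and $p(f_2)=0$.

With probability at least $3/4$ the observed values of $v_2$ are distinct. In that event, for each value of $v_2$ at least one of the two corresponding entries of $\phi$ is unobserved, and remains a fair bit given the sample and the output $\hat p$. Since $v_1$ and $v_2$ are independent under $\hat p$, the conditional expectation of $\hat p(f_2)$ is at least
$$\tfrac12\min\big(\hat p(f_1),1-\hat p(f_1)\big)=\tfrac14-\tfrac12\big|\hat p(f_1)-\tfrac12\big|.$$
Hence $\mathbb E\hat p(f_2)+\frac12\mathbb E|\hat p(f_1)-\frac12|\ge3/16$. For some fixed $\phi$, one of the two mean absolute errors is at least $1/8$, and the corresponding mean squared error is at least $1/64$. □

The touchstone class $\{f_1,f_2\}$ has only two members, so the tailored learner of [12] handles it with sample sizes independent of the alphabets. For this model, seeing the tasks reduces an unbounded sample size to a constant.

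## 6 Conclusions

Whether a density must be tailored to its tasks depends on the structure of the model. For decomposable models, maximum likelihood already has risk at most $1/(4m)$. For the other undirected models it can fail at any given large sample size, but it succeeds at all but boundedly many scales, whatever the alphabets and parameters. For Bayesian networks with non-adjacent parents, no untailored learner has a guarantee independent of the alphabets.

Our positive result needs $\exp(O(k^{10}/\epsilon))$ points to reach risk $\epsilon$, so it does not give polynomial learnability in the sense of [12]. Section 5 shows that exponential dependence on $1/\epsilon$ is unavoidable for maximum likelihood on a subsample of random size. We do not know whether a different untailored learner can manage with polynomially many points. The true order of the constant in (1), between $k$ and $k^{10}$, is also open.
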